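# FINDING THE NUMBER OF CLUSTERS WITHOUT READING THE GRAPH: SHARP WORST-CASE EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eigen-gap heuristic reads the number $k$ of clusters of a graph off a gap between the eigenvalues $\lambda_k$ and $\lambda_{k+1}$ of its normalised adjacency matrix. We study how the cost of finding $k$ exactly depends on this gap. In every graph whose clusters are not tiny, sublinearly many queries suffice once $(1-\lambda_{k+1})/(1-\lambda_k)$ exceeds $\sqrt2$, whereas a ratio of $1.33$ can force $n^{1-o(1)}$ queries. For a few large clusters and a large ratio $1/\varepsilon$, we find $k$ in time $n^{1/2+(1/4+o(1))\varepsilon}$, and $1/4$ cannot be replaced by $0.247$. For regular graphs whose remaining eigenvalues nearly meet the Ramanujan bound, we determine the exact query exponent for every gap and every number of clusters.

## 1 INTRODUCTION

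Spectral clustering needs the number of clusters $k$ as input. The usual way to choose it is the eigen-gap heuristic, which looks for a gap after the $k$th of the eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ of the normalised adjacency matrix (von Luxburg, 2007).

The paper *Finding the Number of Clusters in a Graph: A Nearly-Linear Time Algorithm* (Anonymous) proposes to compute this integer in nearly-linear time, and remarks that any constant gap should do. Since the answer is a single number, one can ask whether the graph has to be read at all. We show that this depends on the size of the gap. Put
$$\eta_d\triangleq\frac{2\sqrt{d-1}}d,\qquad h(\eta)\triangleq2\sqrt{1-\eta^2}\,\operatorname{arcosh}(1/\eta)\ \ge\ 4(1-\eta).$$

**Theorem 1** (Informal Statement of Theorems 5, 6 and 13). *Let $G$ be any graph with comparable degrees and $\lambda_k\ge\theta>\eta\ge\lambda_{k+1}$, whose clusters have size at least about $n/\kappa$. Let $\varepsilon=(1-\theta)/(1-\eta)$.*

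1. *If $\varepsilon<1/\sqrt2$, then $k$ can be found exactly with $\widetilde O(\kappa(n/\kappa)^\alpha)$ queries, where $\alpha=\pi/(4\arccos\varepsilon)<1$. For $\varepsilon=1/1.33$, telling $k=1$ from $k=2$ can require $n^{1-o(1)}$ queries.*
2. *If $\kappa=n^{o(1)}$, then as $\theta\to1$ the value of $k$ can be found in time $n^{1/2+(1+o(1))(1-\theta)/h(\eta)}$. The coefficient $1/h(\eta)$ is optimal as $\eta$ decreases to any $\eta_d$.*
3. *For $d$-regular graphs whose other eigenvalues have absolute value at most $\eta_d+o(1)$, the query complexity is $\kappa(n/\kappa)^{\alpha+o(1)}$ up to logarithmic factors, where*
$$\alpha=\alpha_d(\theta)\triangleq\min\left\{1,\ \frac{\operatorname{arcosh}(1/\eta_d)}{2\operatorname{arcosh}(\theta/\eta_d)}\right\}.$$

The algorithms assume no random model, and the clusters need not have small conductance. For gaps that are too small for them, Theorem 7 finds $k$ in $\widetilde O(m+n^{2-c})$ time, for every constant gap and every $k$. Sparsification followed by standard trace estimation takes $\widetilde O(m+nk)$ time. We do not determine the exponent for every pair $(\theta,\eta)$, nor the critical ratio within $[1.33,\sqrt2]$.

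**Related Work.** The analysis of Anonymous passes from closeness in Wasserstein-1 distance to an exact count. Moving one eigenvalue changes that distance by only $O(1/n)$, so we could not verify this step, and we do not use their results.

Collisions of random walks were introduced for expansion testing by Goldreich & Ron (2011) and applied to $k$ clusters by Czumaj et al. (2015). The closest work is by Chiplunkar et al. (2018). They test the number of clusters through a Gram matrix of walks, with $\mathrm{poly}(k)\,m^{1/2+O(\varphi_{\rm out}/\varphi_{\rm in}^2)}$ queries when the conductances satisfy $\varphi_{\rm out}\le\varphi_{\rm in}^2/480$. They also prove a lower bound of $n^{1/2+\Omega(\varphi_{\rm out})}$. Kapralov et al. (2026) use signed mixtures of walks to approximate $k$ within a factor close to one, with a better dependence on $k$. We build on both constructions. Neither work identifies the constant in the exponent or the gap at which sublinear algorithms stop.

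Our hard instances come from the noisy parities model of Chiplunkar et al. A preprint of Wan & Xu (2026), which we know only by its title and bibliography, appears to study query thresholds in such planted models. We therefore claim no priority for the statement about the random model (Lemma 15). Our main contribution is algorithms that match it on worst-case graphs. The function $h$ is the sharp lower bound on the entropy of a random walk on a group (Gouëzel et al., 2015), and Lemma 12 adapts that bound to clustered graphs. Lemma 16 uses the polynomial method of Chen et al. (2024).

## 2 PRELIMINARIES

### 2.1 NOTATION

Let $G$ be a weighted undirected graph with $n$ vertices, $m$ edges and no isolated vertex. Let $\mu(u)\triangleq\deg(u)/\mathrm{vol}(V)$ and $\nu\triangleq1/\min_u\mu(u)$. Thus $\nu=n$ for regular graphs, and $\nu\le2m$ for unweighted ones.

The walk matrix $P=D^{-1}A$ has the same eigenvalues as $N=D^{-1/2}AD^{-1/2}$ and is self-adjoint on $L^2(\mu)$. Norms and inner products of functions on $V$ are taken with respect to $\mu$. The functions $\chi_u\triangleq\mathbf 1_u/\mu(u)$ satisfy
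$$\langle f,\chi_u\rangle=f(u),\qquad\|\chi_u\|^2\le\nu,\qquad\mathbb E_{u\sim\mu}\,\chi_u\chi_u^*=I,\qquad P\chi_u=\mathbb E_{w\sim P(u,\cdot)}\,\chi_w .$$

A *query* samples a vertex from $\mu$, returns $\mu(u)$, or samples from $P(u,\cdot)$. For regular graphs these reduce to adjacency-list queries, and our lower bound holds for adjacency-list queries.

Fix constants $0<\eta<\theta<1$ with $\lambda_k\ge\theta$ and $\lambda_{k+1}\le\eta$, and put $\varepsilon\triangleq(1-\theta)/(1-\eta)$. Let $\mathcal T$ be the span of the top $k$ eigenfunctions, $\Pi$ the projection onto $\mathcal T$, and $\Pi^\perp=I-\Pi$. The spectral embedding of $u$ is $\Pi\chi_u$, and $\mathbb E_\mu\|\Pi\chi_u\|^2=k$. When the clusters are the connected components, $\|\Pi\chi_u\|^2$ is the reciprocal of the measure of the cluster of $u$. This suggests how to measure cluster size in general.

**Definition 2.** *Let $1\le\kappa\le\nu$ and $U\triangleq\{u:\|\Pi\chi_u\|^2\le\kappa\}$. A graph as above is a $(\theta,\eta,\kappa)$-graph if $\|g\mathbf 1_U\|^2\ge\|g\|^2/2$ for all $g\in\mathcal T$. It is* two-sided *if also $\lambda_n\ge-\eta$.*

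**Lemma 3.** *If every unit $g\in\mathcal T$ is within distance $1/5$ of some $f$ with $\|f\|_\infty^2\le K$, then one may take $\kappa=\min\{4kK,\nu\}$.*

*Proof.* The value $\nu$ always works. For $\kappa=4kK$, Markov's inequality gives $\mu(V\setminus U)\le1/(4K)$. Hence $\|g\mathbf 1_{V\setminus U}\|\le1/5+1/2<1/\sqrt2$. $\square$

Our algorithms are given $\theta,\eta,\kappa,\nu$. They succeed with probability at least $2/3$, which repetition amplifies. The notation $\widetilde O$ hides powers of $\log\nu$ and constants depending on $\theta,\eta$.

### 2.2 POLYNOMIALS

The Chebyshev polynomial $T_t$ is bounded by $1$ on $[-1,1]$ and satisfies $T_t(\cosh x)=\cosh tx$. Its nonzero coefficients alternate in sign.

For $d\ge3$ put $q=d-1$ and $\omega(x)\triangleq\operatorname{arcosh}(x/\eta_d)$, so that $\omega(1)=\frac12\ln q$. In a $d$-regular graph, the non-backtracking walks of length $t\ge1$ are counted by $p_t(A)$, where
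$$p_t(2\sqrt q\cosh x)=q^{t/2}\Big(2\cosh tx+(1-1/q)\sum_{j=1}^{t-1}e^{(t-2j)x}\Big).$$
If the edges carry signs, each walk is counted with the product of its signs. For $x\ge\eta_d$ and $|y|\le x$, the formula gives
$$p_t(dx)\ge q^{t/2}e^{t\omega(x)},\qquad|p_t(dy)|\le(t+1)q^{t/2}e^{t\omega(x)}.\tag{1}$$

We also use *step polynomials*. Given disjoint closed subsets $K_0,K_1$ of a compact interval, there is a polynomial of degree $O(t)$ that maps the interval into $[0,1]$ and is within $2^{-t}$ of $i$ on $K_i$. It is obtained by composing a fixed Weierstrass approximation with the majority polynomial of $O(t)$ coins.

### 2.3 CONCENTRATION

**Lemma 4** (Pinelis, 1994; Tropp, 2012). *Let $S$ be the average of $R$ i.i.d. terms of norm at most $H$, and let $x\ge1$.*

*(a) For vectors, $\|S-\mathbb ES\|=O(H\sqrt{x/R})$ with probability at least $1-2e^{-x}$.*

*(b) For positive semidefinite matrices of dimension $D$, with probability $1-O(De^{-x})$ we have $\|S-\mathbb ES\|=O(H\sqrt{x/R})$ and*
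$$\lambda_{\min}(S)\ge\tfrac23\lambda_{\min}(\mathbb ES)-O(Hx/R),\qquad\|S\|\le2\|\mathbb ES\|+O(Hx/R).$$

## 3 ALGORITHM

**Theorem 5.** *The value of $k$ in a $(\theta,\eta,\kappa)$-graph can be computed with $Q=\widetilde O(\kappa(\nu/\kappa)^\alpha)$ queries and $\widetilde O(\kappa Q+\kappa^3)$ time, where $\alpha=r_1/(2r_2)$, provided that $\alpha<1$. Any applicable row below may be used.*

| | Graphs | $r_1$ | $r_2$ |
|---|---|---|---|
| (i) | all | $\pi/2$ | $\arccos\varepsilon$ |
| (ii) | two-sided | $\operatorname{arsinh}(1/\eta)$ | $\operatorname{arcosh}(\theta/\eta)$ |
| (iii) | two-sided, $d$-regular, given by adjacency lists, $\eta\ge\eta_d$ | $\omega(1)-\omega(\eta)$ | $\omega(\theta)-\omega(\eta)$ |

**Theorem 6.** *Fix $\eta$ and $\gamma>0$. For every $\theta$ close enough to $1$, the value of $k$ in a $(\theta,\eta,\kappa)$-graph can be computed in time $O\big(\kappa^{O(1)}\nu^{1/2+(1+\gamma)(1-\theta)/h(\eta)}\big)$.*

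**Theorem 7.** *For all $\eta<\theta$ there is $c>0$ such that $k$ can be computed in $\widetilde O(m+n^{2-c})$ time in every graph with polynomially bounded weights and $\lambda_k\ge\theta>\eta\ge\lambda_{k+1}$.*

Theorem 5 has two components. The first is a signed random walk that suppresses all but the top $k$ eigenvalues. The second extracts an exact rank from samples of this walk.

### 3.1 FILTERS

**Definition 8.** *An $(M,\delta)$-filter is a polynomial $\phi$ with $|\phi(\lambda_i)|\ge1$ for $i\le k$ and $|\phi(\lambda_i)|\le\delta$ for $i>k$, together with a sampler. Given $u$, the sampler returns a vertex $w$ and a number $\sigma\in[-M,M]$ with $\mathbb E[\sigma\chi_w]=\phi(P)\chi_u$. If $u\sim\mu$, then $w\sim\mu$.*

Every $\phi=\sum_ja_jx^j$ has a sampler with $M=\sum_j|a_j|$: choose $j$ with probability $|a_j|/M$, walk $j$ steps, and set $\sigma=M\operatorname{sign}(a_j)$.

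**Lemma 9.** *In each row of Theorem 5 and for every $t\ge2$, there is a filter with $M=O(te^{(r_1-r_2)t})$ and $\delta=\Theta(te^{-r_2t})$ whose sampler makes $O(t^2)$ queries.*

*Proof.* (i) Let $F(x)=\cosh(t\arccos z)$ with $z=(1-x)/(1-\eta)$. As $\cosh$ is even, $F$ is analytic for $z\notin(-\infty,-1]$. On the disc $|x|\le1+(1-\eta)/t$ we have $\Re z\ge-1/t$. Hence $|\Re\arccos z|\le\pi/2+2/t$ and $|F|\le e^{\pi t/2+2}$ there.

By Cauchy's estimate, the Taylor coefficients of $F$ have absolute sum $O(te^{\pi t/2})$, and truncation at degree $O(t^2)$ changes $F$ by at most $1/4$ on $[-1,1]$. For $x\le\eta$ we have $z\ge1$, so $|F|\le1$. On $[\theta,1]$ we have $F\ge e^{r_2t}/2$. Take $4e^{-r_2t}$ times the truncation.

(ii) Take $2e^{-r_2t}T_t(x/\eta)$. The coefficients of $T_t(x/\eta)$ have absolute sum $|T_t(\mathrm i/\eta)|\le e^{r_1t}$.

(iii) Take $q^{-t/2}e^{-t\omega(\theta)}p_t(dx)$ and use (1). The sampler follows a uniformly random one of the $dq^{t-1}$ non-backtracking walks from $u$. $\square$

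**Lemma 10.** *Suppose every unit $g\in\mathcal T$ equals $\Pi f$ for some $f$ with $\|f\|\le2$ and $\|f\|_\infty\le2\sqrt K$. Then, for every $(M,\delta)$-filter and every vertex $w$,*
$$\|\Pi\chi_w\|\le2M\sqrt K+2\delta\sqrt\nu.$$
*The hypothesis holds with $K=\kappa$ in a $(\theta,\eta,\kappa)$-graph.*

*Proof.* The inverse of $\phi(P)$ on $\mathcal T$ has norm at most $1$. So a unit $g\in\mathcal T$ can be written as $\phi(P)\Pi f=\phi(P)f-\phi(P)\Pi^\perp f$, with $f$ as stated. The first term is pointwise at most $M\|f\|_\infty$, and the second at most $2\delta\sqrt\nu$. Now use $\|\Pi\chi_w\|=\max_g|g(w)|$.

For the last claim, $\Pi\mathbf 1_U\Pi\succeq\Pi/2$ gives $g=\Pi(\mathbf 1_Ug')$ with $g'\in\mathcal T$ and $\|g'\|\le2$. Take $f=\mathbf 1_Ug'$. $\square$

**Remark 1.** Consider the usual hypothesis: $V$ is partitioned into $k$ sets of conductance at most $\rho$ and measure at least $1/K$, and $\Upsilon=(1-\eta)/\rho\ge50$. A unit $f$ in the span of their indicators has $\langle f,(I-P)f\rangle\le2\rho$, $\|\Pi^\perp f\|\le1/5$ and $\|f\|_\infty^2\le K$. So we may take $\theta=1-2\rho$. Since this span has dimension $k$, Lemma 3 gives $\kappa\le4kK$. Lemma 10 with $\delta^2\approx K/\nu$ also gives $\kappa=\widetilde O(K(\nu/K)^{O(1/\Upsilon)})$. Hence $k$ is found exactly with $\widetilde O(K(\nu/K)^{1/2+O(1/\Upsilon)})$ queries, and $\Upsilon$ need not grow with $k$.

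### 3.2 THE COUNTCLUSTERS PROCEDURE AND THE PROOF OF THEOREM 5

Let $c$ be a small and $C$ a large absolute constant. Fix a filter with
$$M\delta\le1,\qquad\delta^4\le c\kappa/\nu,\tag{2}$$
and put $L=\ln(2\nu/\delta)$, $R=\lceil C\kappa L\rceil$ and $b=\lceil CLM^2/\delta^2\rceil$.

A *sketch* is $X=\frac1b\sum_{j\le b}\sigma_j\chi_{w_j}$, obtained by running the sampler $b$ times from one vertex $u\sim\mu$. A *batch* is the operator $\mathbf X:\mathbb R^R\to L^2(\mu)$ whose columns are $R$ independent sketches divided by $\sqrt R$.

For large $k$, the collision matrix of two batches can have spurious large singular values, because some starting vertices happen to be close. We remove them by fixing one batch and averaging over the other.

---
**Algorithm 1:** COUNTCLUSTERS

1. Draw a batch $\mathbf X$.
2. Repeat $\lceil CL\rceil$ times: draw a batch $\mathbf X'$, and form $B=\mathbf X^*\mathbf X'$ and $W=BB^\top(BB^\top+I/100)^{-1}$.
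3. Return the number of eigenvalues above $1/2$ of the average of the matrices $W$.
---

**Lemma 11.** *Under (2), COUNTCLUSTERS returns $k$ with probability $1-O(e^{-L})$.*

*Proof.* **One sketch.** Write $X=\phi(P)\chi_u+\zeta$. Then $\mathbb E[\zeta\mid u]=0$ and $\mathbb E\zeta\zeta^*\preceq(M^2/b)I$, so
$$\mathbb E\,\Pi^\perp XX^*\Pi^\perp\preceq2\delta^2I.\tag{3}$$
Lemma 10 and (2) give $\|\Pi\chi_w\|\le4\sqrt\kappa/\delta$ for all $w$. By Lemma 4(a), with probability $1-e^{-\Omega(CL)}$ we have $\|\zeta\|\le\delta\sqrt\nu$ and $\|\Pi\zeta\|\le\sqrt\kappa$. Call such a sketch *typical*. A typical sketch has $\|\Pi^\perp X\|^2\le4\delta^2\nu$. When applying Lemma 4(b) to sketches, we take $x=10L$ and replace atypical terms by zero.

**One batch.** Let $Y=\mathbf 1[u\in U]\,\phi(P)^{-1}\Pi X$. Then $\mathbb EYY^*\succeq\Pi\mathbf 1_U\Pi\succeq\Pi/2$. We have $\|Y\|^2\le4\kappa$ for typical sketches and $\|Y\|^2\le e^{2L}$ always, so dropping atypical terms changes the mean negligibly. Apply Lemma 4(b) to $YY^*$ and to $\Pi^\perp XX^*\Pi^\perp$. With probability $1-O(e^{-5L})$, a batch is *good*, meaning that
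$$\Pi\mathbf X\mathbf X^*\Pi\succeq\Pi/4,\qquad\|\Pi^\perp\mathbf X\|^2\le\Gamma,\quad\text{where }\Gamma=O(\delta^2\nu/\kappa).$$
By (2), $\delta^2\Gamma=O(c)$ and $e^{-5L}\le c$.

**Two batches.** If $\mathbf X'$ is good, then $\Pi\mathbf X'$ has a right inverse $J:\mathcal T\to\mathbb R^R$ with $\|J\|\le2$. Put $Z=\Pi^\perp\mathbf X'J$ in that case, and $Z=0$ otherwise. Let $\mathbb E'$ denote expectation over $\mathbf X'$.

The operator $\mathbb E'[Z^*\mathbf X\mathbf X^*Z]$ is the average of the i.i.d. terms $\mathbb E'[Z^*X_iX_i^*Z]$. By (3), their mean has norm at most $8\delta^2\Gamma$. For typical $X_i$, again by (3), the term has norm at most
$$4\,\mathbb E'\|\mathbf X'^*\Pi^\perp X_i\|^2\le8\delta^2\|\Pi^\perp X_i\|^2\le32c\kappa .$$
Hence, with probability $1-O(e^{-5L})$, the batch $\mathbf X$ is good and
$$\|\mathbb E'[Z^*\mathbf X\mathbf X^*Z]\|=O(c).\tag{4}$$

**The count.** Fix such an $\mathbf X$. The space $\mathcal U=\mathbf X^*\mathcal T$ has dimension $k$. A unit $x\perp\mathcal U$ has $\Pi\mathbf Xx=0$, so
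$$\mathbb E'x^\top Wx\le100\,\mathbb E'\|\mathbf X'^*\mathbf Xx\|^2\le200\delta^2\Gamma\le1/4 .$$

A unit $x\in\mathcal U$ equals $\mathbf X^*g$ with $g\in\mathcal T$ and $\|g\|\le2$. We use the identity
$$x^\top(I-W)x=\min_y\big(\|x-By\|^2+\|y\|^2/100\big).$$
For good $\mathbf X'$, the vector $y=Jg$ has $\|y\|\le4$ and $By=x+\mathbf X^*Zg$. By (4), $\mathbb E'x^\top(I-W)x\le0.16+O(c)\le1/4$.

By the min-max principle, $\mathbb E'W$ has $k$ eigenvalues at least $3/4$, and the others are at most $1/4$. By Lemma 4(b), the empirical average is within $1/8$ of $\mathbb E'W$ with probability $1-O(e^{-L})$. $\square$

*Proof of Theorem 5.* Since $r_1<2r_2$, the filters of Lemma 9 satisfy $M\delta\le1$ for all large $t$. Take the least $t$ for which (2) holds. Then $M^2/\delta^2=O(e^{2r_1t})=\widetilde O((\nu/\kappa)^\alpha)$, and the procedure makes $\widetilde O(Rb)$ queries. Forming the matrices $B$ costs $\widetilde O(R^2b)$, and the remaining linear algebra costs $\widetilde O(R^3)$. $\square$

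### 3.3 THE SHARP CONSTANT AND THE PROOF OF THEOREM 6

Row (i) gives the exponent $1/2+\varepsilon/\pi+O(\varepsilon^2)$. It loses because second moments can be dominated by rare walks that spread slowly. The next lemma shows that a typical walk gains entropy at rate about $h(\eta)$ in every graph.

Put $H_t=e^{-t(I-P)}$, $f_t^u=H_t\chi_u$ and $\kappa_\infty=\max_w\|\Pi\chi_w\|^2$. Note that $\|\Pi f\|\le\sqrt{\kappa_\infty}\|f\|_1$ for all $f$.

**Lemma 12.** *For every $0<h'<h(\eta)$ there are $r\in(0,1)$ and $C_0$, depending only on $\eta$ and $h'$, such that for all $u$, $t$ and $y\ge2C_0\kappa_\infty$,*
$$\big\|f_t^u\,\mathbf 1[f_t^u>y]\big\|_1\le4\,(\nu e^{-h't}/y)^r .$$

*Proof.* Let $\tau=C_0\kappa_\infty$, $g=(f_t^u-\tau)_+$ and $F=g^{(1+r)/2}$. Since $f_t^u-\tau\le g$, with equality on the support of $g$,
$$\tfrac{\mathrm d}{\mathrm dt}\|F\|^2=(1+r)\langle g^r,(P-I)f_t^u\rangle\le(1+r)\big(\langle g^r,Pg\rangle-\|F\|^2\big).$$
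The support of $F$ has measure at most $1/\tau$, so $\|\Pi F\|^2\le\|F\|^2/C_0$. Hence $\langle F,PF\rangle\le\eta'\|F\|^2$, where $\eta'=\eta+1/C_0<1$ for large $C_0$.

Let $s=(1-r)/(1+r)$, so that $g=F^{1+s}$ and $g^r=F^{1-s}$. Define $\psi$ on $[1,\infty)$ by $\psi(\cosh x)=\cosh sx$. It is concave, because its derivative $s\sinh(sx)/\sinh x$ decreases. Its tangent at $1/\eta'$ has slope $a_1\ge0$ and intercept $a_0\ge0$, the latter because $s\tanh sx\le\tanh x$. So for $X,Y>0$,
$$\frac{X^{1-s}Y^{1+s}+X^{1+s}Y^{1-s}}2=XY\,\psi\Big(\frac{X^2+Y^2}{2XY}\Big)\le a_0XY+a_1\frac{X^2+Y^2}2 .$$
The outer inequality extends to $X,Y\ge0$. Apply it to the values of $F$ at the ends of a stationary step of the walk, and average. This gives
$$\langle g^r,Pg\rangle\le(a_0\eta'+a_1)\|F\|^2=\eta'\psi(1/\eta')\|F\|^2 .$$

As $r\to0$, we have $1-\eta'\psi(1/\eta')=r(h(\eta')+o(1))$. Choosing $C_0$ large and $r$ small therefore gives $\|F\|^2\le\nu^re^{-rh't}$. Where $f_t^u>y\ge2\tau$ we have $f_t^u\le y^{-r}(2g)^{1+r}$, and the claim follows. $\square$

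*Proof of Theorem 6.* Let $a=1-\theta$, and fix $h'<h(\eta)$ and $\gamma'\in(0,1/2)$. The constants in the exponents below do not depend on $a$. We take $a$ small and then $\nu$ large.

If $\kappa>\nu^a$, Theorem 5(i) already runs in time $\kappa^{O(1)}\sqrt\nu$. So assume $\kappa\le\nu^a$. Lemma 10 with filter (i) and $\delta\approx\nu^{-1/2}$ then gives $\kappa_\infty\le\nu^{O(a)}$. Put
$$T=\frac{(1+2\gamma')\ln\nu}{h'},\qquad R=\lceil C\kappa\ln\nu\rceil,\qquad\xi=\frac{e^{-aT}}{100R}\ge\nu^{-O(a)},\qquad b=\lceil10\sqrt\nu/\xi\rceil .$$

Sample $u_1,\dots,u_R,v_1,\dots,v_R$ from $\mu$. From each sampled $u$, run $b$ walks of Poisson$(T/2)$ length, and let $X_u$ be the average of $\chi_w$ over their endpoints. Put $\widehat B_{ij}=\langle X_{u_i},X_{v_j}\rangle$. Return the number of singular values of $\widehat B/R$ above $e^{-aT}/8$.

Let $B_{ij}=\langle\chi_{u_i},H_T\Pi\chi_{v_j}\rangle$, a matrix of rank at most $k$. By Lemma 4(b) applied to the samples in $U$, with high probability $\frac1R\sum_i\Pi\chi_{u_i}\chi_{u_i}^*\Pi\succeq\Pi/4$, and likewise for the $v_j$. Then the $k$th singular value of $B/R$ is at least $e^{-aT}/4$. Since $\|\widehat B-B\|\le\sum_{ij}|\widehat B_{ij}-B_{ij}|$, by Markov's inequality it suffices to prove $\mathbb E|\widehat B_{11}-B_{11}|\le\xi$. Write $u=u_1$ and $v=v_1$.

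*Bias.* Given $u,v$, the mean of $\widehat B_{11}$ is $f_T^u(v)$. Its average distance from $B_{11}$ over $v$ is $\|H_T\Pi^\perp\chi_u\|_1$. At time $t=(1+\gamma')\ln\nu/h'$, split $f_t^u=f'+f''$ according to whether its value is at most $2C_0\kappa_\infty$. Then $\|f'\|^2\le2C_0\kappa_\infty$, and $\|f''\|_1\le4\nu^{-r\gamma'}$ by Lemma 12. Therefore
$$\|H_T\Pi^\perp\chi_u\|_1\le e^{-(1-\eta)(T-t)}\|f'\|+(1+\sqrt{\kappa_\infty})\|f''\|_1\le\nu^{O(a)-\Omega(1)}=o(\xi).$$

*Sampling error.* Let $y=\nu^{(1-\gamma')/2}$. For the analysis only, obtain $X'_u$ from $X_u$ by deleting the endpoints $w$ with $f_{T/2}^u(w)>y$, and define $X'_v$ likewise. The unconditional means of $X_u$ and $X_v$ are the constant function $1$. So, by Lemma 12, the nonnegative difference $\langle X_u,X_v\rangle-\langle X_u',X_v'\rangle$ has mean at most $8\nu^{-r\gamma'/2}=o(\xi)$.

Next, $\|\mathbb E[X'_u\mid u]\|^2\le y$, and $\mathbb E\langle\chi_w,\chi_{w'}\rangle^2=n\le\nu$ for independent $w,w'\sim\mu$. Expanding the variance over pairs of walks gives
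$$\mathbb E_{u,v}\operatorname{Var}\big(\langle X_u',X_v'\rangle\mid u,v\big)\le\nu/b^2+2y/b\le\xi^2/4 .$$
Thus $\mathbb E|\widehat B_{11}-B_{11}|\le\xi/2+o(\xi)$.

With high probability the time used is $\widetilde O(R^2b+R^3)=\widetilde O(\kappa^3\nu^{1/2+(1+2\gamma')a/h'})$. Taking $h'$ close to $h(\eta)$ and $\gamma'$ small proves the theorem. $\square$

### 3.4 ARBITRARY GAPS AND THE PROOF OF THEOREM 7

We subtract a random-walk approximation before applying a variant of the estimator of Hutchinson (1989). First replace $G$ by a spectral sparsifier with $\widetilde O(n)$ edges and small constant error (Spielman & Srivastava, 2011). This takes $\widetilde O(m)$ time and preserves a constant gap.

Let $\phi_t=\sum_ja_jx^j$ be step polynomials for this gap on $[-1,1]$. Expanding in Chebyshev polynomials shows that $\sum_j|a_j|\le C^t$ for some $C=C(\theta,\eta)\ge2$. The matrix $F=\phi_{\lceil3\log_2n\rceil}(N)$ has $|\operatorname{tr}F-k|\le n^{-2}$. For $t=\lfloor\frac18\log_Cn\rfloor$, we have $\|F-\phi_t(N)\|_F^2\le4^{1-t}n$.

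Run $\lceil\sqrt n\rceil$ walks of each length $j\le\deg\phi_t$ from each vertex. Estimate $N^j(u,v)=P^j(u,v)\sqrt{\deg u/\deg v}$ using the walks from the endpoint of smaller degree. The expected squared Frobenius error is at most $2\sqrt n$. Combining these estimates with the coefficients of $\phi_t$ gives a symmetric matrix $S$ with $\widetilde O(n^{3/2})$ nonzero entries, and
$$\mathbb E\|F-S\|_F^2=O(4^{-t}n+C^{2t}\sqrt n)=O(n^{1-c})\quad\text{for some }c\in(0,1/4].$$

Give each vertex an independent random sign $\sigma_u$ and one of $R$ random colours. Let $\mathcal E(E)$ be the sum of $\sigma_u\sigma_vE_{uv}$ over pairs $(u,v)$ of equal colour. For symmetric $E$, it has mean $\operatorname{tr}E$ and variance at most $2\|E\|_F^2/R$. So, for a suitable $R=O(n^{1-c})$, the number $\operatorname{tr}S+\mathcal E(F)-\mathcal E(S)$ rounds to $k$ with probability $0.9$. Computing $\mathcal E(F)$ takes $R$ products with $F$, each costing $\widetilde O(n)$. Computing $\mathcal E(S)$ takes one pass over $S$. $\square$

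## 4 LOWER BOUND

**Theorem 13.** *Fix $d\ge3$, $\eta_d<\eta<\theta<1$ and $\gamma>0$. There is a constant $C$ with the following property. Let $r\ge1$, and let $n/r$ be a large enough multiple of $4$. Every algorithm that finds $k$ in all simple, two-sided, $d$-regular $(\theta,\eta,Cr)$-graphs on $n$ vertices makes at least $r(n/r)^{\alpha_d(\theta)-\gamma}$ queries.*

**Remark 2.** This gives the optimality claims of Theorem 1.

- The exponent in row (iii) tends to $\omega(1)/(2\omega(\theta))$ as $\eta\downarrow\eta_d$, matching $\alpha_d(\theta)$.
- As $\theta\to1$, we have $\alpha_d(\theta)=\frac12+(1+o(1))\frac{1-\theta}{h(\eta_d)}$, matching Theorem 6. For cubic graphs, $(1-\eta_3)/h(\eta_3)>0.247$.
- We have $\alpha_d(\theta)=1$ exactly when $2\theta^2\le\eta_d+\eta_d^2$. For $d=3$ this allows $\theta=(2^{3/4}+2^{1/4})/3$, where $(1-\eta_3)/(1-\theta)>1.33$.

Moreover, row (ii) is sublinear when $2\theta^2>\eta\sqrt{1+\eta^2}+\eta^2$, and consecutive values of $\eta_d$ differ by $O(\eta_d^3)$. So for general two-sided graphs the threshold is $2\theta^2=\eta+\eta^2+O(\eta^3)$.

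### 4.1 EXPLORING A RANDOM SIGNED GRAPH

In Sections 4.1 and 4.2, $H$ is a random $d$-regular multigraph from the configuration model on an even number $n$ of vertices, and w.h.p. means with probability $1-o(1)$. The edges carry signs $y_e$. In the *null* model the signs are uniform. In the *planted* model $y_{uv}=x_ux_v\xi_{uv}$, where the $x_u$ are uniform signs and the $\xi_e$ are independent signs of mean $\beta\in(q^{-1/2},1)$.

Consider a deterministic algorithm making $s=o(n)$ queries. At step $t$ it picks an unmatched half-edge at a vertex $u_t$, which now counts as *seen*. It learns the partner half-edge, at a vertex $v_t$, and then the sign $y_t$. Given the past, each vertex is $v_t$ with probability at most $2/n$.

If $v_t$ is unseen, it becomes seen as a child of $u_t$, and the edge is a *tree edge*. Otherwise the edge is a *collision*. The tree edges form a rooted forest. At most $2s$ vertices are seen, and each is queried at most $d$ times.

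The *compensator* of a sum of nonnegative increments is the sum of their conditional means. We use two standard facts.

- If the compensator is at most $y$ w.h.p., then the sum is at most $y\ln n$ w.h.p. This follows by stopping and Markov's inequality.
- For $0/1$ increments, the sum exceeds twice its compensator plus $x$ with probability at most $e^{-x}$.

Put $\alpha^*(z)=\min\{1,\ln q/(2\ln(qz))\}$ for $z\in(1/q,1)$.

**Lemma 14.** *Let $s\le n^{\alpha^*(z)-\gamma}$ and $1\le p=O(\log n)$. Give tree edges weight $z$ and collisions weight $pz$, and let the weight of a subgraph be the product over its edges. Then w.h.p. the explored cycles have total weight $o(1)$.*

*Proof.* After halving $\gamma$, fix $\bar z\in(z,1)$ with $s\le n^{\alpha^*(\bar z)-\gamma}$. Let $\ell_0=\lceil\sqrt{\ln n}\rceil$.

**Step 1: collisions are sparse along paths.** For $j\ge1$, a *$j$-link* is a path of length at most $\ell_0$ with exactly $j$ collisions, which include its first and last edges. A $0$-link is a seen vertex. Let $N_j$ be the final number of $j$-links.

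Let $m_j(v)$ be the current number of oriented $j$-links followed by a path of length at most $\ell_0$ to $v$. It is nondecreasing in time, and $\sum_vm_j(v)\le n^{o(1)}N_j$.

The last edge of a link to be revealed is a collision. So step $t$ creates at most $\sum_{i+i'=j-1}m_i(u_t)m_{i'}(v_t)$ new $j$-links. The compensator of $N_j$ is therefore at most $n^{-1+o(1)}\sum_{i+i'=j-1}N_iN_{i'}$. By induction, $N_j\le n^{1-(j+1)\gamma+o(1)}$ w.h.p. for each fixed $j$.

In particular $N_{j_0}=0$ for $j_0=\lceil1/\gamma\rceil$. Hence every path with $j$ collisions has length at least $\ell_0(j/j_0-1)$.

**Step 2: a collision matrix.** For seen $u$, define $\varphi_u\in\mathbb R^n$ by $\varphi_u(a)=\bar z^{\,i}$ if $a$ is the $i$th ancestor of $u$, where $i\ge0$, and $\varphi_u(a)=0$ otherwise. In this proof, norms are Euclidean. A forest path of length $\ell$ between $u$ and $v$ satisfies $\bar z^{\,\ell}\le\varphi_u^\top\varphi_v$.

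A vertex has at most $n_i=2\min\{q^i,s\}$ descendants at depth $i$. Let $\Sigma=\sum_i\bar z^{\,i}\sqrt{n_i}$. If $\bar z\sqrt q\le1$, then $\Sigma=O(\log n)$. Otherwise $s\Sigma^2=O(s^{1/\alpha^*(\bar z)})$. In both cases $s\Sigma^2\le n^{1-\gamma+o(1)}$. Splitting $\varphi=\sum_u\varphi_u$ by depth gives $\|\varphi\|^2\le2s\Sigma^2$.

Let $B$ be the sum of $\varphi_{u_t}\varphi_{v_t}^\top$ over all collisions. Write $B=\sum_{i,j}\bar z^{\,i+j}B^{ij}$, where $B^{ij}_{ab}$ counts the collisions with $u_t$ at depth $i$ below $a$ and $v_t$ at depth $j$ below $b$.

For fixed $a$ and $i$, the number of collisions with $u_t$ at depth $i$ below $a$ has compensator $O(sn_i/n)$. The same holds with $v_t$ in place of $u_t$. By a union bound, w.h.p. every $B^{ij}$ has row sums $O(sn_i/n+\log n)$ and column sums $O(sn_j/n+\log n)$. The norm of a matrix is at most the geometric mean of its largest absolute row and column sums. So
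$$\|B\|=O(s\Sigma^2/n+\log n)=O(\log n).$$

**Step 3: paths and cycles.** Cut each path at its collisions. The sum of $\bar z^{\,\text{length}}$ over oriented paths with $j$ collisions is then at most $\varphi^\top(B+B^\top)^j\varphi$. By Step 1, the total weight of all oriented paths, including trivial ones, is at most
$$\|\varphi\|^2\sum_{j\ge0}(2p\|B\|)^j(z/\bar z)^{\ell_0(j/j_0-1)}\le n^{1-\gamma+o(1)}.$$
The cycles closed at step $t$ have conditional expected weight at most $2p/n$ times the weight of the paths from $u_t$. So the total cycle weight has compensator at most $n^{-\gamma+o(1)}$ w.h.p. $\square$

**Lemma 15.** *If $s\le n^{\alpha^*(\beta^2)-\gamma}$, the transcripts in the null and planted models are at total variation distance $o(1)$. This remains true conditioned on $H$ being simple.*

*Proof.* Work in the null model. Choose $z>\beta^2$ so close to $\beta^2$ that Lemma 14 applies, and choose $2\le p=O(\log n)$ with $(\beta^2/z)^{p/2}\le n^{-2}$. For a vertex set $S$, let $J$ range over the subsets of the first $t$ edges whose set of odd-degree vertices is $S$. Define
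$$Z_t(S)=\sum_J\prod_{i\in J}\beta y_i,\qquad\Psi_t(S)=\sum_J\mathrm{weight}(J),\qquad R_t(S)=\frac{Z_t(S)^2}{\Psi_t(S)},$$
with $0/0=0$. The likelihood ratio of the pair ($H$, transcript) is $\mathbb E_x\prod_i(1+\beta y_ix_{u_i}x_{v_i})=Z_s(\emptyset)$.

Let $S'=S\triangle\{u_t\}\triangle\{v_t\}$, and let $w_t$ be the weight of edge $t$. Then
$$Z_t(S)=Z_{t-1}(S)+\beta y_tZ_{t-1}(S'),\qquad\Psi_t(S)=\Psi_{t-1}(S)+w_t\Psi_{t-1}(S').$$
We claim that
$$\mathbb E_{y_t}R_t(S)^{p/2}\le\max\{R_{t-1}(S),\ (\beta^2/z)R_{t-1}(S')\}^{p/2}.\tag{5}$$
For a tree edge, one of $S,S'$ contains the previously isolated vertex $v_t$. Its $Z$ and $\Psi$ vanish, and (5) follows. For a collision, use $w_t=pz$ and the two-point inequality $\mathbb E_y|a+yb|^p\le(a^2+pb^2)^{p/2}$ of Bonami (1970).

The map $S\mapsto S'$ is a bijection. So, by (5), the potential $\sum_SR_t(S)^{p/2}$ grows in expectation by a factor of at most $1+n^{-2}$ per step, however the algorithm uses earlier signs. It starts at $1$.

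Fix $\tau>0$, and freeze the process just before the first step that would make $\Psi_t(\emptyset)>1+\tau$. This is decided before $y_t$ is revealed. The frozen value of $Z(\emptyset)$ therefore has mean $1$ and second moment at most $(1+\tau)(1+o(1))$.

Every subgraph with even degrees is an edge-disjoint union of cycles. So $\Psi_s(\emptyset)$ is at most the exponential of the total cycle weight, and by Lemma 14 w.h.p. no freezing occurs. As $\tau$ is arbitrary, $Z_s(\emptyset)\to1$ in probability, which gives the first claim. The second follows because $H$ is simple with probability bounded away from zero. $\square$

### 4.2 THE SPECTRUM OF THE HARD INSTANCES

Let $A$ be the adjacency matrix of $H$ with independent signs of mean $\beta$. Put $I_d=[-2\sqrt q,2\sqrt q]$ and, for $\beta>0$, $\lambda^*=q\beta+1/\beta$.

**Lemma 16.** *If $\beta=0$, then w.h.p. all eigenvalues of $A$ are within $o(1)$ of $I_d$. If $\beta\in(q^{-1/2},1]$, then w.h.p. there is exactly one exception, equal to $\lambda^*+o(1)$. Its unit eigenfunction in $L^2(\mu)$ is within $1/5$ of a function bounded by a constant.*

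*Proof.* Let $f_\ell(x)=2q^{\ell/2}T_\ell(x/(2\sqrt q))$. For $\ell\ge1$, the Ihara–Bass formula says that $\operatorname{tr}f_\ell(A)+n(d-2)\mathbf 1[\ell\text{ even}]$ is the signed number of closed, cyclically non-backtracking walks of length $\ell$.

Group these walks by shape. A shape with $v$ vertices and $e$ edges has $v\le e\le\ell$, and its expected contribution is a constant times
$$\frac{n(n-1)\cdots(n-v+1)}{(nd-1)(nd-3)\cdots(nd-2e+1)}.$$

Let $f$ have degree at most $D$ and satisfy $|f|\le1$ on $[-d,d]$. It follows that, for all even $n\ge n_0=4D^2$,
$$\frac1n\mathbb E\operatorname{tr}f(A)=\frac{g(1/n)}{g_0(1/n)},\qquad g_0(x)=\prod_{i=1}^D\Big(1-\frac{(2i-1)x}d\Big),$$
where $g$ is a polynomial of degree at most $D$.

On $[0,1/n_0]$ we have $1/2\le g_0\le1$, and every point is within $n_0^{-2}$ of a point where $|g|\le1$. The Markov brothers' inequality $\|g'\|_\infty\le2D^2n_0\|g\|_\infty$ then gives $\|g\|_\infty\le2$ on this interval. Applying it again to $g$ and $g_0$ gives $(g/g_0)''=O(D^8)$. By Taylor's theorem,
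$$\mathbb E\operatorname{tr}f(A)=n\Lambda_0(f)+\Lambda_1(f)+O(D^8/n)\tag{6}$$
for linear functionals $\Lambda_0,\Lambda_1$.

The trace formula gives $|\Lambda_0(f_\ell)|\le d$. Only shapes with $e=v$, which are repeatedly traversed cycles, contribute to $\Lambda_1$. The expected number of rooted oriented $j$-cycles tends to $q^j$, so $\Lambda_1(f_\ell)=(q\beta)^\ell+O(q^{\ell/2})$. For $\beta>q^{-1/2}$ this equals $f_\ell(\lambda^*)+O(q^{\ell/2})$.

Now let $f$ be a step polynomial of degree $O(\log n)$ that is at most $n^{-2}$ on $I_d$. Its coefficient on $f_\ell$ has absolute value at most $n^{-2}q^{-\ell/2}$. So (6) gives $\mathbb E\operatorname{tr}f(A)=f(\lambda^*)+o(1)$, with the first term absent when $\beta=0$. Hence a closed set avoiding $I_d$ and $\lambda^*$ w.h.p. contains no eigenvalue. A small neighbourhood of $\lambda^*$ contains at most $1+o(1)$ eigenvalues in expectation.

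Finally, let $\beta>q^{-1/2}$, fix $t$, and put $F=p_t(A)\mathbf 1$, so that $\|F\|_\infty\le dq^{t-1}$. W.h.p. all but $o(n)$ vertices have a tree as their $t$-neighbourhood. Given $H$, values of $F$ at distance above $2t$ are independent. So $\langle F,\mathbf 1\rangle\to dq^{t-1}\beta^t$ in probability, and $\|F\|\ge(q\beta)^t$ w.h.p.

By (1), the component of $F$ on eigenvalues within $o(1)$ of $I_d$ has norm at most $(t+2)q^{t/2}$. For large $t$ this is below $\|F\|/10$. Thus an exceptional eigenvalue exists, it is w.h.p. unique, and its unit eigenfunction is within $1/5$ of $\pm F/\|F\|$. $\square$

### 4.3 THE PROOF OF THEOREM 13

If $q\beta+1/\beta=d\theta$ with $\beta>q^{-1/2}$, then $\alpha^*(\beta^2)=\alpha_d(\theta)$. Choose $\beta$ slightly larger, so that $\lambda^*>d\theta$ and $\alpha^*(\beta^2)>\alpha_d(\theta)-\gamma/2$.

Take $H$ on $n/(2r)$ vertices, conditioned to be simple. A *block* is its 2-lift: each edge $uv$ joins $(u,a)$ to $(v,ay_{uv})$ for $a=\pm1$. One query to the signed graph simulates one query to the block. The spectrum of the block is the union of the unsigned and signed spectra of $H$. In the planted model, the signs $x_u$ only conjugate the signed matrix.

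Apply Lemma 16 with means $1$, $0$ and $\beta$, and then Lemma 3. W.h.p. a block is a two-sided $(\theta,\eta,C)$-graph, with $k=1$ in the null model and $k=2$ in the planted model. Condition each model on this event, which changes it by $o(1)$.

Compare the disjoint union of $r$ independent null blocks with the same union in which one uniformly random block is planted instead. Both are $(\theta,\eta,Cr)$-graphs, with $k=r$ and $k=r+1$ respectively.

Fix the random bits of an algorithm making $Q<r(n/r)^{\alpha_d(\theta)-\gamma}$ queries. In the first distribution, it queries the chosen block more than $10Q/r$ times with probability at most $1/10$. If we stop it at that point, Lemma 15 shows that its two transcripts are at distance $o(1)$. Its advantage is therefore at most $1/10+o(1)$. Success probability $2/3$ requires advantage $1/3$, a contradiction. $\square$
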